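# On the Stationarity of Feasible Limit Points of Augmented Lagrangian Methods for Generalized Nash Equilibrium Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallma Ramirez, Navarro Rojas and Ramos introduced a Hyperbolic Augmented Lagrangian (HALA) method for Generalized Nash Equilibrium Problems (GNEPs) and proved a stationarity theorem for it. We give a short proof of that theorem, based on the elementary bound $t+t^2/\sqrt{1+t^2}>-1$.

For continuously differentiable data and subproblem tolerances tending to zero, every feasible limit point satisfies the approximate gradient projection condition. It is a Karush–Kuhn–Tucker (KKT) point, with no constraint qualification, if for each player the penalty parameters or the multipliers have a bounded subsequence along the iterates converging to it. An example shows that it is not enough to assume this for one player. An analogous bound shortens the proofs of the same authors' theorems on feasible limit points of the safeguarded method.

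**Keywords:** Stationary conditions; hyperbolic augmented Lagrangian; generalized Nash equilibrium; complementarity.

## 1 Introduction

In a generalized Nash equilibrium problem, both the objective and the constraints of a player may depend on the decisions of the others. We consider $N$ players. Player $\nu$ controls the block $x^\nu\in\mathbb R^{n_\nu}$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and solves

$$
\underset{x^\nu}{\text{minimize}}\ f^\nu(x)\quad\text{subject to}\quad g_i^\nu(x)\le 0,\ i=1,\dots,m_\nu,\quad x^\nu\in C_\nu. \tag{GNEP}
$$

Throughout, $f^\nu$ and $g_i^\nu$ are continuously differentiable and $C_\nu$ is closed. Nothing is assumed convex. A point is *feasible* if it satisfies the constraints of every player.

Safeguarded augmented Lagrangian methods for (GNEP) were studied in [10, 8]. The hyperbolic penalty goes back to [14]. For nonlinear programming, the associated method is analyzed under a weak regularity condition in [7], and a related model on manifolds is treated in [6].

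Mallma Ramirez, Navarro Rojas and Ramos [11] adapted the hyperbolic method to (GNEP). Their main theorem on it, [11, Theorem 6.1], states that a feasible limit of the iterates is an AGP-GNEP point and, under a boundedness hypothesis, a CAKKT-GNEP point (see Section 3). The only earlier proof we know of is theirs. It uses four propositions and twelve cases and subcases, organized by the possible limits of auxiliary subsequences.

The contributions of this note are as follows. All of them concern feasible limit points, with subproblem tolerances tending to zero.

1. We prove [11, Theorem 6.1] from two inequalities that hold at every iteration; see Proposition 5.1 and Theorem 5.1. The whole sequence of iterates need not converge.

2. We show that bounded penalty parameters force bounded multipliers. As a result, the constraint qualification in the first item of that theorem can be dropped. The boundedness hypothesis of that item must be read player by player: Example 5.1 shows that the assertion is false otherwise.

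3. We treat the safeguarded method in the same way. This gives [11, Theorem 7.1] and, under the same Łojasiewicz-type assumption as there, [11, Theorem 7.2].

Some ingredients are not new. A version of our first inequality, with constant $1+\sqrt2$, is contained in [11, (34)], where it is derived from convexity inside one of the cases. The simplification comes from using it at every iteration and deducing the second inequality from it. Separating bounded from unbounded penalty parameters is standard [1]. Controlling multipliers by a geometric series is familiar for additive updates; see, for instance, [9].

Sections 2 and 3 collect the definitions, and Section 4 states the HALA method. The proof is in Section 5. Section 6 deals with the safeguarded method, and Section 7 concludes.

**Notation.** We write $\nabla_{x^\nu}$ for the gradient with respect to $x^\nu$, and $\to_{\mathcal N}$ for convergence along an infinite set $\mathcal N\subset\mathbb N$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

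## 2 Preliminaries

For a closed set $Q$ and $z\in Q$, let $N_Q(z)$ be the limiting normal cone. Besides the fact that it is a cone, we use only that its graph is closed [13, Proposition 6.6]:

$$
z^k\in Q,\quad z^k\to z,\quad w^k\in N_Q(z^k),\quad w^k\to w\quad\Longrightarrow\quad w\in N_Q(z). \tag{1}
$$

The Lagrangian of player $\nu$ is $L^\nu(x,\lambda):=f^\nu(x)+\sum_i\lambda_i g_i^\nu(x)$. We also use the functions

$$
\varphi(t):=t+\sqrt{1+t^2},\qquad h(t):=\varphi'(t)=1+\frac{t}{\sqrt{1+t^2}}.
$$

The function $\varphi$ is positive. The function $h$ is increasing with values in $(0,2)$, and $h(-1)=1-1/\sqrt2>1/4$.

## 3 Stationary concepts and constraint qualifications for GNEP

The following notions are those of [11]. Their nonlinear programming versions come from [12, 4, 2, 5, 3].

**Definition 3.1.** A feasible point $\bar x$ is a *KKT point* if, for each $\nu$, there is $\lambda^\nu\in\mathbb R_+^{m_\nu}$ such that

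$$
0\in\nabla_{x^\nu}L^\nu(\bar x,\lambda^\nu)+N_{C_\nu}(\bar x^\nu)\quad\text{and}\quad\lambda_i^\nu g_i^\nu(\bar x)=0\ \text{ for all } i. \tag{2}
$$

**Definition 3.2.** Let $\bar x$ be feasible. Consider sequences $x^k\to\bar x$, $\lambda^{\nu,k}\in\mathbb R_+^{m_\nu}$ and $e^{\nu,k}\to0$ such that, for all $\nu$ and $k$, we have $x^{\nu,k}\in C_\nu$ and

$$
0\in\nabla_{x^\nu}L^\nu(x^k,\lambda^{\nu,k})+e^{\nu,k}+N_{C_\nu}(x^{\nu,k}). \tag{3}
$$

Put

$$
p_i^{\nu,k}:=\lambda_i^{\nu,k}g_i^\nu(x^k),\qquad \delta_k^\nu:=\|(1,\lambda^{\nu,k})\|_\infty .
$$

The *sign condition* requires that $p_i^{\nu,k}>0$ for large $k$ whenever $\delta_k^\nu\to\infty$ and $\lim_k\lambda_i^{\nu,k}/\delta_k^\nu>0$. The point $\bar x$ is called

1. *AGP-GNEP* if such sequences exist with $\min\{p_i^{\nu,k},0\}\to0$ for all $\nu,i$;
2. *CAKKT-GNEP* if they exist with $p_i^{\nu,k}\to0$ for all $\nu,i$;
3. *PAKKT-GNEP* if they exist with the sign condition and $\min\{-g_i^\nu(x^k),\lambda_i^{\nu,k}\}\to0$ for all $\nu,i$;
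4. *PCAKKT-GNEP* if they exist with the sign condition and $p_i^{\nu,k}\to0$ for all $\nu,i$.

As in the proof of [11, Theorem 7.1], divergence of $\delta_k^\nu$ is a premise of the sign condition, not a requirement. Constant sequences show that every KKT point is a CAKKT-GNEP point.

**Definition 3.3.** For $x^\nu\in C_\nu$ and $r\ge0$, let

$$
\mathbb K^\nu(x,r):=\Big\{\sum_i\lambda_i\nabla_{x^\nu}g_i^\nu(x)\ :\ \lambda\in\mathbb R^{m_\nu}_+,\ \ |\lambda_i\min\{g_i^\nu(x),0\}|\le r\ \text{ for all } i\Big\}+N_{C_\nu}(x^\nu).
$$

*AGP-GNEP regularity* holds at a feasible point $\bar x$ if, for each $\nu$, every limit of vectors $w^k\in\mathbb K^\nu(x^k,r_k)$ with $x^k\to\bar x$ and $0<r_k\to0$ belongs to $\mathbb K^\nu(\bar x,0)$. *CAKKT-GNEP regularity* is defined in the same way, with the restriction $|\lambda_ig_i^\nu(x)|\le r$.

## 4 The Hyperbolic Augmented Lagrangian method

In terms of $\varphi$, the augmented Lagrangian and the progress measure of [11] are

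$$
L_H^\nu(x,\lambda;\rho)=f^\nu(x)+\frac1\rho\sum_i\varphi\big(\rho\lambda_ig_i^\nu(x)\big),
\qquad
\mathbb V^\nu(x,\lambda;\rho)=\frac1\rho\max_i\big|\varphi\big(\rho\lambda_ig_i^\nu(x)\big)-\varphi(0)\big|.
$$

**Algorithm 1 (HALA [11]).** Choose $x^0$ and, for each $\nu$, parameters $\tau_\nu>1$, $\sigma_\nu\in(0,1)$, $\rho_{\nu,0}>0$ and a vector $\lambda^{\nu,0}$ with positive entries. For $k=0,1,\dots$:

1. Find $x^{k+1}\in C_1\times\dots\times C_N$ and vectors $e^{\nu,k+1}$ with $\|e^{\nu,k+1}\|\le\epsilon_k$ such that, for all $\nu$,
$$0\in\nabla_{x^\nu}L_H^\nu(x^{k+1},\lambda^{\nu,k};\rho_{\nu,k})+e^{\nu,k+1}+N_{C_\nu}(x^{\nu,k+1}).$$

2. For all $\nu$ and $i$, set
$$\lambda_i^{\nu,k+1}:=\lambda_i^{\nu,k}\,h\big(\rho_{\nu,k}\lambda_i^{\nu,k}g_i^\nu(x^{k+1})\big).$$

3. For each $\nu$, keep $\rho_{\nu,k+1}:=\rho_{\nu,k}$ if $k=0$ or
$$\mathbb V^\nu(x^{k+1},\lambda^{\nu,k+1};\rho_{\nu,k})\le\sigma_\nu\mathbb V^\nu(x^k,\lambda^{\nu,k};\rho_{\nu,k-1}).$$
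If this test fails, choose $\rho_{\nu,k+1}\ge\tau_\nu\rho_{\nu,k}$.

As in [11], we consider infinite runs, so the stopping test is omitted. The multipliers stay positive because $h>0$. Since $\varphi'=h$, Steps 1 and 2 say that the iterates satisfy (3) for all $k\ge1$.

## 5 Convergence analysis of the HALA method

### 5.1 On the optimality of feasible limit points

The first result requires neither convergence nor feasibility of the iterates.

**Proposition 5.1.** *For every run of Algorithm 1 and every player $\nu$:*

*(a) $\min\{p_i^{\nu,k},0\}\to0$ for all $i$;*

*(b) $\rho_{\nu,k}\to\infty$, or the sequence $\{\lambda^{\nu,k}\}$ is bounded.*

*Proof.* We drop the index $\nu$ and fix $i$. For $k\ge1$, write $V_k:=\mathbb V(x^k,\lambda^k;\rho_{k-1})$ and

$$
t:=\rho_{k-1}\lambda_i^{k-1}g_i(x^k),\qquad s:=\rho_{k-1}p_i^k .
$$

Step 2 reads $\lambda_i^k=\lambda_i^{k-1}h(t)$. Hence

$$
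s=t\,h(t)=\varphi(t)-\frac1{\sqrt{1+t^2}}>-1 .
$$

Since $\varphi'>1/4$ on $[-1,\infty)$, the mean value theorem gives $|s|\le4|\varphi(s)-\varphi(0)|\le4\rho_{k-1}V_k$. Thus, at every iteration,

$$
p_i^k>-\frac1{\rho_{k-1}}\qquad\text{and}\qquad|p_i^k|\le4V_k. \tag{4}
$$

If the test in Step 3 fails infinitely often, then $\rho_k\to\infty$, and the first inequality in (4) gives (a).

Otherwise $\rho_k$ is eventually constant and $V_k$ eventually decreases geometrically. The second inequality in (4) then gives $\sum_k\rho_{k-1}|p_i^k|<\infty$, and (a) follows. Moreover, $h(t)\le1$ if $t\le0$, and $h(t)\le1+t\le1+t\,h(t)$ if $t\ge0$. So $h(t)\le1+|s|$, and

$$
\lambda_i^k\le\lambda_i^0\prod_{j=1}^\infty\big(1+\rho_{j-1}|p_i^j|\big)<\infty .
$$

This proves (b). ∎

The main theorem follows by passing to the limit.

**Theorem 5.1.** *Let $\{x^k\}$ be generated by Algorithm 1 with $\epsilon_k\to0$, and suppose that $x^k\to_{\mathcal N}\bar x$ with $\bar x$ feasible.*

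1. *If, for each $\nu$, the sequence $\{\min\{\rho_{\nu,k},\|\lambda^{\nu,k}\|\}\}_{k\in\mathcal N}$ has a bounded subsequence, then $\bar x$ is a KKT point, and hence a CAKKT-GNEP point.*

2. *With or without that hypothesis, $\bar x$ is an AGP-GNEP point. It is a KKT point if AGP-GNEP regularity holds at $\bar x$.*

*Proof.* For item 1, fix $\nu$. By the hypothesis and Proposition 5.1(b), a subsequence of $\{\lambda^{\nu,k}\}_{k\in\mathcal N}$ converges to some $\lambda^\nu\ge0$. Along it, (3) and (1) give the inclusion in (2). Proposition 5.1(a) gives $\lambda_i^\nu g_i^\nu(\bar x)\ge0$, and feasibility forces equality. Thus (2) holds for every player.

For item 2, the AGP-GNEP condition is (3) together with Proposition 5.1(a), along $\mathcal N$. Fix $\nu$ and put $r_k:=1/k+\max_i|\min\{p_i^{\nu,k},0\}|$, so that $0<r_k\to0$. By (3),

$$
-\nabla_{x^\nu}f^\nu(x^k)-e^{\nu,k}\in\mathbb K^\nu(x^k,r_k).
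$$

Under AGP-GNEP regularity, the limit $-\nabla_{x^\nu}f^\nu(\bar x)$ lies in $\mathbb K^\nu(\bar x,0)$. Since $\bar x$ is feasible, this is (2). ∎

### 5.2 On the boundedness hypothesis

Theorem 6.1 of [11] is the case $\mathcal N=\mathbb N$, with CAKKT-GNEP regularity assumed for the KKT conclusion in item 1. Its hypothesis is written there as the existence of a bounded subsequence of

$$
\{\min\{\rho_{\nu,k};\|\lambda^{\nu,k}\|:\nu=1,\dots,N\}\}.
$$

The proof in [11] uses this player by player. Theorem 5.1 covers that reading, whether or not the players share the subsequence. When they do, all multipliers are bounded along it by Proposition 5.1(b). The iterates themselves then satisfy $p_i^{\nu,k}\to0$ along it, by Proposition 5.1(a) and feasibility.

The formula could also be read as a single minimum over all players. Item 2 is unaffected by this, but item 1 becomes false.

**Example 5.1.** Player 1 controls $y\in\mathbb R$ and player 2 controls $z\in\mathbb R$, with

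$$
f^1=-y,\qquad g^1=z(1+y),\qquad f^2=g^2=0 .
$$

At iteration $k$, choose $t_k>0$ with $t_kh(t_k)=\rho_{1,k}$, and take

$$
(y^{k+1},z^{k+1}):=\Big(0,\ \frac{t_k}{\rho_{1,k}\lambda^{1,k}}\Big).
$$

Then $\lambda^{1,k+1}=\lambda^{1,k}h(t_k)$ and $\lambda^{1,k+1}z^{k+1}=1$, so Step 1 holds with zero error. Since $h<2$, we have $t_k\ge\rho_{1,0}/2$. Hence $\lambda^{1,k}$ grows at least geometrically, and the iterates converge to the feasible point $(0,0)$. The sequence $\lambda^{2,k}$ is constant, so the minimum over all players is bounded.

Now take any $(y_k,z_k)\to(0,0)$ and multipliers $\mu_k$ satisfying (3) for player 1. Then $\mu_kz_k\to1$, and so $\mu_kg^1(y_k,z_k)\to1$. The origin is therefore neither a CAKKT-GNEP point nor a KKT point. Yet CAKKT-GNEP regularity holds there: for player 1, $|\mu g^1(y,z)|\le r$ implies $|\mu\nabla_yg^1(y,z)|\le r/|1+y|$ near the origin, and for player 2 the sets involved equal $\{0\}$.

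The example also shows that AGP-GNEP cannot be replaced by CAKKT-GNEP in item 2 of Theorem 5.1.

## 6 The Safeguarded Augmented Lagrangian method

The safeguarded method uses the function

$$
L_a^\nu(x,u;\rho)=f^\nu(x)+\frac\rho2\sum_i\max\{g_i^\nu(x)+u_i/\rho,\,0\}^2 .
$$

**Algorithm 2 ([10, 11]).** Fix $M>0$. At iteration $k$, choose vectors $u^{\nu,k}$ with $\|u^{\nu,k}\|_\infty\le M$ and proceed as in Algorithm 1, with three changes:

1. Step 1 uses $L_a^\nu(\cdot,u^{\nu,k};\rho_{\nu,k})$.
2. Step 2 sets $\lambda_i^{\nu,k+1}:=\max\{u_i^{\nu,k}+\rho_{\nu,k}g_i^\nu(x^{k+1}),0\}$.
3. Step 3 uses the progress measure $\max_i|\min\{-g_i^\nu(x),\lambda_i\}|$.

The iterates again satisfy (3). The role of $t\,h(t)>-1$ is now played by a standard identity for the quadratic update, used for example in [15, Lemma 10].

**Theorem 6.1** ([11, Theorem 7.1]). *Let $\{x^k\}$ be generated by Algorithm 2 with $\epsilon_k\to0$, and suppose that $x^k\to_{\mathcal N}\bar x$ with $\bar x$ feasible. Then $\bar x$ is an AGP-GNEP and a PAKKT-GNEP point, with the iterates along $\mathcal N$ as the required sequence.*

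*Proof.* Fix $\nu$ and $i$, drop $\nu$, and write $g:=g_i(x^k)$ and $\lambda:=\lambda_i^k$. Either $\lambda=0$ or $\rho_{k-1}g=\lambda-u_i^{k-1}$. In both cases,

$$
\rho_{k-1}p_i^k=\lambda(\lambda-u_i^{k-1})\ge-M^2/4. \tag{5}
$$

The identity in (5) shows that $p_i^k>0$ whenever $\lambda>M$, which implies the sign condition.

If the test in Step 3 fails infinitely often, (5) gives $\min\{p_i^k,0\}\to0$. Otherwise $\min\{-g,\lambda\}\to0$, and $\rho_k$ is bounded, so $\lambda$ is bounded along $\mathcal N$. Then

$$
p_i^k=-\min\{-g,\lambda\}\max\{-g,\lambda\}\to_{\mathcal N}0 .
$$

This proves the AGP-GNEP condition. Finally, by feasibility of $\bar x$,

$$
\min\{-g,\lambda\}^2\le\max\{g,0\}^2+|\min\{p_i^k,0\}|\to_{\mathcal N}0 ,
$$

which completes the PAKKT-GNEP condition. ∎

For the last result, let $\Phi^\nu(x):=\frac12\sum_i\max\{g_i^\nu(x),0\}^2$. The estimate of $\rho\,\Phi^\nu$ below is that of [4, Theorem 5.1] and [11]. We only remove the case distinctions that follow it in [11].

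**Theorem 6.2** ([11, Theorem 7.2]). *In the setting of Theorem 6.1, suppose that for each $\nu$ there is a function $\phi_\nu$, with $\phi_\nu(x)\to0$ as $x\to\bar x$, such that*

$$
|\Phi^\nu(x)-\Phi^\nu(\bar x)|\le\phi_\nu(x)\operatorname{dist}\big(0,\nabla_{x^\nu}\Phi^\nu(x)+N_{C_\nu}(x^\nu)\big) \tag{6}
$$

*for all $x$ near $\bar x$ with $x^\nu\in C_\nu$. Then $\bar x$ is a PCAKKT-GNEP point.*

*Proof.* Fix $\nu$ and put $v_i^k:=\max\{g_i^\nu(x^k),0\}$. Since $\max\{\cdot,0\}$ is 1-Lipschitz, we have $|\lambda_i^{\nu,k}-\rho_{\nu,k-1}v_i^k|\le M$. Let $\eta^k\in N_{C_\nu}(x^{\nu,k})$ be the normal vector in (3). Then

$$
\rho_{\nu,k-1}\nabla_{x^\nu}\Phi^\nu(x^k)+\eta^k=-\nabla_{x^\nu}f^\nu(x^k)-e^{\nu,k}+\sum_i(\rho_{\nu,k-1}v_i^k-\lambda_i^{\nu,k})\nabla_{x^\nu}g_i^\nu(x^k),
$$

and the right-hand side is bounded along $\mathcal N$. Since $N_{C_\nu}(x^{\nu,k})$ is a cone and $\Phi^\nu(\bar x)=0$, inequality (6) gives $\rho_{\nu,k-1}\Phi^\nu(x^k)\to_{\mathcal N}0$. Consequently,

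$$
\max\{p_i^{\nu,k},0\}=\lambda_i^{\nu,k}v_i^k\le Mv_i^k+2\rho_{\nu,k-1}\Phi^\nu(x^k)\to_{\mathcal N}0 .
$$

Theorem 6.1 supplies the negative part of $p_i^{\nu,k}$ and the sign condition along the same sequence. ∎

## 7 Conclusions and remarks

In both methods, the multiplier update alone bounds each product $\lambda_ig_i$ from below by a constant times $-1/\rho$. This handles the negative part of the product when the penalty parameter diverges, and the progress test handles it otherwise. For the HALA method, the same bound shows that the progress measure dominates $|\lambda_ig_i|$ up to a factor 4, which keeps the multipliers bounded when the penalty parameter is bounded.

As in the theorems of [11] reproved here, the existence and feasibility of a limit point are assumptions. The separate results of [11] on feasibility and on strong quasinormality are not used or addressed.
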